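\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\NP}{\mathcal{NP}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\SEL}{\mathrm{SEL}}
\newcommand{\WDP}{\mathrm{WDP}}

\title{A Dichotomy for Reward-Penalty Selection and Winner Determination over Several Hereditary Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Reward-Penalty-Selection Problem (RPSP)} of Heller, K\"ufer and Krumke, a selection of elements is scored by the sets that it hits or covers. We classify the problem when the sets are submitted by a fixed number of parties, each restricted to its own hereditary class of set systems. The weights and the overlap between parties are arbitrary. Unless exactly one of the classes contains arbitrarily many disjoint pairs, the problem is polynomially solvable or $\NP$-hard, and the boundary is described by patterns on two and three elements. In the excluded case there is no such dichotomy under the Exponential Time Hypothesis. All polynomial cases of the dichotomy reduce to minimum cut and weighted matching computations. We prove a corresponding dichotomy for winner determination. Both extend to conjunctions of arbitrary literals, and thus to weighted Max-SAT. There, general factors replace matchings, and our running time is in general quasi-polynomial. The main tool is a decomposition theorem for systems that exclude a disjoint union of patterns.
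\end{abstract}

\section{Introduction}
The participants of a combinatorial exchange write their bids independently of each other. The operator can prescribe the form of each bid, for instance by asking for nested bundles, but cannot control how the bundles of different participants overlap. One would therefore like to know which restrictions on the individual participants make the joint optimization problem tractable.

Motivated by such exchanges, Heller, K\"ufer and Krumke~\cite{HKK} introduced the \emph{Reward-Penalty-Selection Problem (RPSP)}. A selection \emph{covers} a set if it contains all of its elements, and \emph{hits} the set if it contains at least one. In the \emph{max-RPSP}, covered sets earn rewards and hit sets incur penalties. In the \emph{min-RPSP}, written as a maximization problem, the roles are exchanged. They solve the first problem by a minimum cut (cf.\ also \cite{Rhys,Picard}) and show that the second is $\NP$-hard. Among other special cases, they treat the min-RPSP by a circulation when the reward and penalty sets together form a laminar family.

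Much is known about structural restrictions on the hypergraph of \emph{all} sets, such as bounded tree-width, $\beta$-acyclicity and their generalizations (cf.\ \cite{CDD,CRZ,DK}). These results do not answer our question, since two partitions can already combine into a hypergraph of arbitrarily large width. For separate restrictions, particular cases are known. Two laminar concave functions can be optimized together by discrete convexity (cf.\ \cite{CZ,HIMZ}). Auctions with bundles of size two are matching problems~\cite{RPH}, while general pairwise dependencies make winner determination $\NP$-hard~\cite{CSS}.

In this paper we let each party draw its sets from an arbitrary \emph{hereditary} class, that is, a class closed under deleting sets and elements. All four kinds of reward and penalty sets may occur, and their sizes are not bounded. We show that the complexity depends only on whether a few small patterns can be repeated arbitrarily often (Theorems~\ref{thm:sel} and~\ref{thm:wdp}). Each problem is $\NP$-hard or reduces to polynomially many minimum cut and matching computations. The only exception arises when exactly one class contains arbitrarily many disjoint pairs. This includes the case of a single hypergraph, where problems of intermediate complexity exist under the Exponential Time Hypothesis (ETH).

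For example, the min-RPSP is polynomially solvable as soon as the reward family and the penalty family each have a bounded number of independent crossings. For classes that contain all matchings, this condition is also necessary unless $\mathcal P=\NP$. The classification extends to conjunctions of arbitrary literals. In this generality we prove a quasi-polynomial running time, which becomes polynomial if, for instance, the conjunctions have bounded length.

The algorithms rest on Theorem~\ref{thm:cover}. If a system of bounded VC-dimension excludes a disjoint union of patterns, then all selections can be covered by polynomially many subcubes, on each of which one of the patterns is absent altogether. The closest earlier results concern independent sets. Graphs without an induced $kK_2$ have polynomially many maximal independent sets~\cite{BY}, and Yolov~\cite{Yolov} extended this to clutters of bounded rank. In graphs without an induced $kP_3$, the independent sets are covered by polynomially many disjoint unions of cliques (cf.\ \cite{LM,GLMN}), which Galby et al.~\cite{GLMN} combine with a matching algorithm. Gartland and Lokshtanov~\cite{GL} pass from a forbidden induced subgraph to its components in quasi-polynomial time, and our quasi-polynomial bound uses the same kind of branching. For the polynomial bound we combine the minimax theorem with sampling, a method used in \cite{AK,BLT,MY}. Our hardness proofs follow the principle of Feder~\cite{Feder} that a relation which is not a delta-matroid can copy a variable.

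Section~\ref{sec:def} states the dichotomy and proves its hardness part. Section~\ref{sec:var} develops the algorithms and completes the proof. Section~\ref{sec:wdp} treats winner determination.

\section{Problem Definition and Complexity Results}\label{sec:def}
We identify a selection from a finite set $N$ with a vector $x\in\{0,1\}^N$. The \emph{literals} on an element $v$ are the positive literal $x_v$ and the negative literal $1-x_v$. A \emph{term} $T$ is a set of literals on distinct elements, and these elements form its \emph{scope}. We write $[T]$ for the product of the literals and call $T$ \emph{active} if $[T]=1$. We also identify $T$ with the assignment on its scope that makes it active. Square brackets around a statement denote its truth value.

\begin{definition}[Systems and objectives]
A \emph{system} $\Sigma$ consists of a finite set of elements and a finite family of terms on them, each labelled \emph{bonus} or \emph{malus}. An \emph{objective} on $\Sigma$ is a function
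\[
f(x)=c_0+\sum_v c_vx_v+\sum_{T\text{ bonus}}w_T[T]-\sum_{T\text{ malus}}w_T[T]
\]
with rational coefficients and $w_T\ge0$ for all $T$.
\end{definition}

A system is \emph{monotone} if no term contains both a positive and a negative literal. A set is covered if its positive term is active, and it is hit if its negative term is not active. Hence the max-RPSP corresponds to monotone bonus terms and the min-RPSP to monotone malus terms. Weighted Max-SAT corresponds to arbitrary malus terms.

A \emph{subsystem} arises by deleting terms and elements, where the literals on a deleted element are removed from all terms. A nonempty class of systems is \emph{hereditary} if it is closed under taking subsystems and renaming elements.

\begin{definition}[Selection problem]
Let $\C_1,\dots,\C_t$ be fixed hereditary classes. An instance of $\SEL(\C_1,\dots,\C_t)$ consists of a set $N$ and, for each party $i$, a system $\Sigma_i\in\C_i$ on a subset of $N$ together with an objective $f_i$, whose affine part may involve all of $N$. The task is to maximize $f_1(x)+\dots+f_t(x)$ over $x\in\{0,1\}^N$.
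\end{definition}

A \emph{pair} is a system with two elements $u,v$ and one term $T$ with scope $\{u,v\}$. It is \emph{attractive} if $x_ux_v$ has a positive coefficient in the objective when $w_T>0$, and \emph{repulsive} otherwise. An attractive pair \emph{favors} the assignments $00$ and $11$, and a repulsive pair favors $01$ and $10$. Thus a bonus pair favors $T$ and its complement, and a malus pair favors the other two assignments. A monotone pair is repulsive exactly if it is a malus pair.

\begin{definition}[Forks]
A \emph{fork} is a system on three elements $a,b,c$ whose terms are
\begin{enumerate}[(F1)]
\item one bonus term with scope $\{a,b,c\}$, or
\item two terms with scopes $\{a,b\}$ and $\{b,c\}$, called a \emph{crossing}, or
\item a malus term $T$ with scope $\{a,b,c\}$ and a term with scope $\{a,b\}$ that favors the restriction of $T$ to $\{a,b\}$, or
\item three different malus terms with scope $\{a,b,c\}$ that have the same literal on $c$.
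\end{enumerate}
\end{definition}

Note that complementing a variable turns forks into forks. We write $F+P$ for the disjoint union of two systems and $kF$ for the disjoint union of $k$ copies of $F$.

\begin{definition}[Types of classes]
A system $F$ is \emph{abundant} in a hereditary class $\C$ if $kF\in\C$ for all $k$. The class is
\begin{itemize}
\item \emph{rich} if some pair is abundant,
\item \emph{repulsive} if some repulsive pair is abundant,
\item \emph{branching} if some fork is abundant,
\item \emph{mixed} if $F+P$ is abundant for some fork $F$ and some repulsive pair $P$.
\end{itemize}
Two classes \emph{clash} if one of them is mixed, or if one is branching and the other is repulsive.
\end{definition}

Every fork contains a pair, so each of the last three properties implies the first. A class can be repulsive and branching without being mixed.

The \emph{dimension} of a system is the larger of two numbers: the VC-dimension of its terms, viewed as sets of literals, and the VC-dimension of the dual set system. A class is \emph{tame} if all its members are monotone or if their dimension is bounded. In particular, every class of RPSP systems is tame, and so is every class with terms of bounded length.

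We call a problem \emph{easy} if it can be solved in time $L^{\O(\log L)}$ on inputs of length $L$, and in polynomial time whenever all its classes are tame. We call it \emph{hard} if, for some $\varepsilon>0$, it is $\NP$-hard to approximate the optimum within an additive error of $\varepsilon|N|$, even when all $c_v$ and $w_T$ are integers bounded by a constant.

\begin{theorem}[Dichotomy for selection]\label{thm:sel}
Let $\C_1,\dots,\C_t$ be hereditary classes, of which exactly $\rho\neq1$ are rich. The problem $\SEL(\C_1,\dots,\C_t)$ is hard if
\begin{itemize}
\item $\rho=2$ and the two rich classes clash, or
\item $\rho\ge3$ and some class is repulsive.
\end{itemize}
Otherwise it is easy.
\end{theorem}

If two or more parties all use the same class, then $\rho\ne1$ holds automatically. For the two sides of the min-RPSP the theorem takes the following form. A set family has $k$ \emph{independent crossings} if it contains sets $S_i,S_i'$ for $i=1,\dots,k$ such that each of $S_i\setminus S_i'$, $S_i\cap S_i'$ and $S_i'\setminus S_i$ has an element outside $\bigcup_{j\ne i}(S_j\cup S_j')$.

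\begin{corollary}[min-RPSP]
Let $\mathcal A$ and $\mathcal B$ be hereditary classes of set families, both containing arbitrarily large families of disjoint two-element sets. Consider the min-RPSP with reward family in $\mathcal A$, penalty family in $\mathcal B$ and arbitrary weights on single elements. It is polynomially solvable if the number of independent crossings is bounded in both classes, and it is hard otherwise.
\end{corollary}
\begin{proof}
Both classes are monotone and repulsive. The only forks that consist of monotone malus terms are crossings. Now apply Theorem~\ref{thm:sel}.
\end{proof}

We turn to the hard cases. The functions in the next lemma are called \emph{gadgets}.

\begin{lemma}\label{lem:gadget}
Every pair has an objective that equals $0$ on the favored assignments and $-1$ on the others. Every fork has an objective that equals $0$ on two complementary assignments and takes values in $\{-1,-2,-3\}$ on the others. All coefficients are integers.
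\end{lemma}
\begin{proof}
For a pair take $w_T=2$. A suitable affine part gives $2x_ux_v-x_u-x_v=-[x_u\ne x_v]$ in the attractive case and $-2x_ux_v+x_u+x_v-1=-[x_u=x_v]$ in the repulsive case.

For forks we may complement variables. In (F1) let the term be $x_ax_bx_c$ and take
\[
3x_ax_bx_c-x_a-x_b-x_c.
\]
In (F4) we may assume that the three terms add up to $x_c-x_ax_bx_c$, so the same function is available. In (F2) add the gadgets of the two pairs. In (F3) let $[T]=x_ax_bx_c$. Then the pair is attractive, and we take
\[
-2[x_a\ne x_b]-2x_ax_bx_c+x_a+x_c-1.
\]
This equals $-[x_a=x_c]$ if $x_a=x_b$, and it lies between $-3$ and $-1$ otherwise.
\end{proof}

\begin{lemma}\label{lem:hard}
Let a fork $F$ be abundant in $\C_1$ and a pair $Q$ be abundant in $\C_2$. Suppose that $Q$ is repulsive, or that $F+P$ is abundant in $\C_1$ for a repulsive pair $P$. Then $\SEL(\C_1,\C_2)$ is hard.
\end{lemma}
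\begin{proof}
We reduce from Max-Cut on a cubic graph $G=(V,E)$, which is APX-hard~\cite{AKann}. Let $\sigma$ and its complement be the zeros of the gadget of $F$. For each vertex, party~1 receives a new copy of $F$ with three times this gadget. We assign its three elements to the three incident edges.

A \emph{link} between two elements is a gadget that can attain $0$ exactly if their sum has a prescribed parity. Party~2 has the link $Q$. Party~1 has a link $R$ of the opposite parity. Indeed, if $Q$ is attractive, let $R=P$. If $Q$ is repulsive, let $R$ be a copy of $F$, attached at two elements on which $\sigma$ agrees, whose third element is used nowhere else.

Let $u,u'$ be the elements assigned to an edge. We prescribe
\[
x_u+x_{u'}\equiv\sigma_u+\sigma_{u'}+1\pmod 2 .
\]
If this is the parity of $Q$, we join $u$ and $u'$ by a copy of $Q$. Otherwise we join them by three links $Q,R,Q$ in series, using new inner elements. The gadgets of each party are pairwise disjoint, so the two systems belong to $\C_1$ and $\C_2$.

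Given a cut, set each vertex gadget to $\sigma$ or to its complement, according to the side of the vertex. For a cut edge all links can attain $0$. For any other edge we lose exactly $1$, on a copy of $Q$.

Conversely, given $x$, put a vertex on the first side if its gadget reads $\sigma$ and on the second side otherwise. For an edge that is not cut, one of its links or one of its two vertex gadgets is negative. A negative vertex gadget loses at least $3$ and belongs to three edges. Hence the total loss is at least the number of edges that are not cut.

The optimum is therefore the size of a maximum cut minus $|E|$. Since $|N|=\O(|E|)$ and a maximum cut has at least $|E|/2$ edges, the claim follows.
\end{proof}

This proves the hard cases of Theorem~\ref{thm:sel}, where unused parties receive the zero objective. For two rich classes that clash, the lemma applies directly. For $\rho\ge3$, take $Q$ from a repulsive class. Choose abundant pairs from two other rich classes and let them share one element. They form a crossing $F$. We use the construction above and divide each copy of $F$ between these two parties.

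\section{Problem Variants}\label{sec:var}
We first solve the variants in which repulsive pairs or forks do not occur at all. We then reduce the remaining cases to these two.

\subsection{Systems without Repulsive Pairs}
Call a system \emph{attractive} if it has no repulsive pair as a subsystem. The following is the known minimum cut algorithm (cf.\ \cite{HKK,Picard,Rhys}).

\begin{lemma}\label{lem:cut}
A sum of objectives on attractive systems can be maximized in polynomial time, also subject to fixed values and to constraints $x_u\le x_v$.
\end{lemma}
\begin{proof}
A term with at least three literals has two of the same sign. It must therefore be a bonus term, and then all its literals have the same sign. Up to an affine function, a term with two literals contributes a nonnegative multiple of $x_ux_v$. So we may assume that all terms are monotone bonus terms.

Replace a positive term $[T]$ by a binary variable $z_T$ with $z_T\le x_v$ for all $v$ in its scope. Replace a negative term by $1-z_T$ with $x_v\le z_T$. The result is a maximum weight closure problem, which is solved by a minimum cut~\cite{Picard}.
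\end{proof}

\subsection{Systems without Forks}
A \emph{degree program} maximizes an affine function of binary variables, each of which occurs in at most two rows. A row either bounds a sum of variables with coefficients $\pm1$ between two integers, or requires a sum of three variables to lie in $\{0,2,3\}$.

\begin{theorem}[Shao and \v{Z}ivn\'y~\cite{SZ}; cf.\ also \cite{Cor,DP}]\label{thm:sz}
Let a graph with edge weights be given, and for each vertex a set of admissible degrees that is an interval or of the form $\{p,p+2,p+3\}$. In polynomial time one can find an edge set of maximum weight with admissible degrees, or decide that none exists.
\end{theorem}

This solves degree programs. A variable that occurs in fewer than two rows receives redundant rows $0\le x\le1$. We read rows as vertices and variables as edges. Negative coefficients and parallel edges are removed by inserting new variables $x'$ with rows $x+x'=1$. If the set $\{0,2,3\}$ is not used, the problem reduces to weighted matching (cf.\ \cite{Schrijver}).

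\begin{lemma}\label{lem:factor}
Let $f$ be an objective on a system without forks. In polynomial time one can construct a degree program in which each $x_v$ occurs in at most one row, namely an interval row, and whose optimum for fixed $x$ equals $f(x)$. For monotone systems, all rows are interval rows.
\end{lemma}
\begin{proof}
\emph{Simplification.} Move terms with at most one literal into the affine part. The terms with a given scope $\{u,v\}$ add up to an affine function plus $\gamma x_ux_v$. If $\gamma=0$, remove them. Otherwise replace them by a single malus term with the same coefficient $\gamma$. One of the replaced terms favors the same assignments as the new one, so no fork arises. By (F1), all terms are now malus terms. We merge equal terms. By (F2) the scopes form a laminar family, so we can treat each maximal scope $M$ separately.

\emph{Structure.} Call the terms with scope $M$ \emph{top terms}. After complementing variables, one top term is the all-ones assignment. Partition $M$ into \emph{blocks}, where two elements share a block if every top term has equal values on them.

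Let $T'$ be a term with scope $S\subsetneq M$, let $a,b\in S$ be distinct and let $c\in M\setminus S$. Since (F3) is excluded, every top term agrees on $\{a,b\}$ with $T'$ or with the complement of $T'$. For the all-ones term this shows that $T'$ is constant. It follows that every top term is constant on $S$. Hence $S$ lies within one block.

No three top terms agree on an element $c$. Otherwise two further elements would distinguish them pairwise, and we would obtain (F4). In particular there are at most four top terms. With at most two, there are at most two blocks. With three, the values of the top terms on an element are $110$, $101$ or $100$. With four, they are $1100$, $1010$ or $1001$. So there are at most three blocks. If there are three, then the top terms, read blockwise, are among the odd vectors $111,100,010,001$. Give weight $0$ to a missing one. By complementing two entire blocks if necessary, we arrange that $111$ has the least weight of the four. All terms stay constant on each block.

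\emph{Terms within a block.} Consider the laminar family formed by the blocks and the scopes contained in them. For each member $S$ introduce variables $u_{S,1},\dots,u_{S,|S|}$ and abbreviate their sum by $y_S$. Add the row
\[
y_S=\sum_{S'\text{ child of }S}y_{S'}+\sum_{v\in S\text{ in no child}}x_v .
\]
Thus $y_S$ counts the ones in $S$. Let $a_S$ and $b_S$ be the weights of the all-zeros and the all-ones term with scope $S$, taken as $0$ if the term is absent. We represent these terms by $a_S(u_{S,1}-1)-b_Su_{S,|S|}$. For given $y_S$ it is optimal to fill the variables in order, which yields $-a_S[y_S=0]-b_S[y_S=|S|]$.

If there is only one block, we are done. This is always the case for a monotone system. Otherwise let $n_i$ be the size of the $i$-th block and let $y_i$ denote its sum, whose variables may still be used in one more row. It remains to produce the weights of the top terms as costs.

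\emph{Two blocks.} A scope of size two carries only one term, so we may assume $n_1\ge2$. Let $w_{\alpha\beta}$ be the weight of the top term with the values $\alpha$ and $\beta$ on the two blocks, or $0$ if there is none. Introduce variables $e_{\alpha\beta}$ of cost $w_{\alpha\beta}$. If $n_2\ge2$, introduce four variables $g_{i\alpha}$ of cost $0$ and the rows
\begin{gather*}
1\le y_1+(e_{00}+e_{01}+g_{10})-(e_{10}+e_{11}+g_{11})\le n_1-1,\\
1\le y_2+(e_{00}+e_{10}+g_{20})-(e_{01}+e_{11}+g_{21})\le n_2-1,\\
0\le g_{10}+g_{11}+g_{20}+g_{21}\le1 .
\end{gather*}
If $n_2=1$, omit the variables $g_{i\alpha}$ and use the bounds $0$ and $1$ in the second row.

If $x$ is not constant on some block, the rows can be satisfied at cost $0$, using at most one variable $g_{i\alpha}$. Otherwise we may assume by symmetry that $y_1=y_2=0$. Adding the lower bounds of the first two rows gives $2e_{00}\ge1$ in both cases. Setting only $e_{00}$ to $1$ is feasible. So the least cost is $w_{00}$, as required.

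\emph{Three blocks.} Let $w_i$ be the weight of the $i$-th unit vector and $w_0\le w_1,w_2,w_3$ the weight of $111$. Introduce variables $z_i,d_i,s_i$ for $i=1,2,3$, the cost $w_0s_3+\sum_iw_id_i$, and the rows
\begin{gather*}
0\le y_i-z_i-d_i\le n_i-1\qquad(i=1,2,3),\\
z_1+z_2+z_3=s_1+s_2+s_3,\qquad s_1+s_2+s_3\in\{0,2,3\}.
\end{gather*}
A block of zeros forces $z_i=0$. A block of ones requires $z_i=1$ or $d_i=1$, and either suffices. Any other block allows both values of $z_i$ with $d_i=0$. If some block is not constant, or if $x$ reads blockwise as an even vector, we can therefore choose an even vector $z$ and pay nothing. The $i$-th unit vector forces $z=0$ and $d_i=1$, at cost $w_i$. For $111$ we pay $w_0$ with $z=111$, and at least some $w_i\ge w_0$ with any other choice. These are the required costs.

Finally, undoing the complementations changes only the affine objective and the signs and bounds in interval rows.
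\end{proof}

\subsection{Boundedly Many Independent Copies}
A \emph{pattern} is a nonempty system in which every term is nonempty and every element lies in some scope. A \emph{copy} of a pattern in $\Sigma$ is a choice of elements and terms of $\Sigma$ that yields this pattern as a subsystem. Copies are \emph{independent} if no element of one lies in the scope, taken in $\Sigma$, of a term of another. Independent copies share neither elements nor terms, and together they form a copy of the disjoint union.

Let $\pi$ be a partial assignment. The subsystem $\Sigma|\pi$ arises by deleting the assigned elements and all terms with a literal of value $0$. An objective on $\Sigma$, restricted to the extensions of $\pi$, is an objective on $\Sigma|\pi$.

We use two standard facts on a finite set system of VC-dimension at most $d$. First, it has at most $(p+1)^d$ traces on any $p$ points~\cite{Sauer}. Second, for each $\delta>0$ there is a number $q=q(d,\delta)$ with the following property~\cite{VC}. For every probability distribution on the points there is a sequence of $q$ points in which the relative frequency of each set differs from its probability by at most $\delta$. We call such a sequence a \emph{$\delta$-sample}.

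\begin{theorem}[Decomposition]\label{thm:cover}
Fix finite families of patterns $\F_1,\dots,\F_k$. Let $\Sigma$ be a system with $n$ elements and $m$ terms that has no independent copies $C_1,\dots,C_k$ of members of $\F_1,\dots,\F_k$, respectively. Then one can compute a list of partial assignments such that
\begin{itemize}
\item every assignment extends a member of the list, and
\item for each member $\pi$ there is an $i$ such that $\Sigma|\pi$ contains no member of $\F_i$.
\end{itemize}
The running time is $(n+m)^{\O(\log(n+m))}$. It is polynomial if the dimension of $\Sigma$ is at most a constant $d$.
\end{theorem}
\begin{proof}
Let $\Omega$ be the set of all tuples $(C_1,\dots,C_k)$ in which $C_i$ is a copy of a member of $\F_i$. It has polynomial size. A partial assignment \emph{destroys} a tuple if it assigns one of its elements or gives the value $0$ to a literal of one of its terms. The second property in the theorem says exactly that $\pi$ destroys all tuples. If $\Omega=\emptyset$, the empty assignment suffices.

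Let $s$ bound the numbers of elements and of terms in each pattern, and put $\delta=1/(8k^2s^2)$. List the elements and the terms of each copy in sequences of length $s$, with repetitions if necessary.

Let $\mu$ be any distribution on $\Omega$. Draw $k$ tuples independently from $\mu$ and take $C_i$ from the $i$-th one. By assumption, an element of some $C_i$ lies in the scope of a term of some $C_j$ with $j\ne i$. By the union bound we can fix $i\ne j$, two positions and a sign such that the following holds. If $\ell$ is the literal of this sign on the chosen element of $C_i$, and $T$ is the chosen term of $C_j$, then $\Pr[\ell\in T]\ge4\delta$. For a fixed literal $\lambda$ put $h(\lambda)=\Pr[\lambda\in T]$. The random variables $\ell$ and $T$ are independent, so $h(\ell)$ has expectation at least $4\delta$. Therefore
\begin{align}
\Pr[h(\ell)\ge3\delta]\ge\delta. \label{eq:heavy}
\end{align}

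\emph{The general bound.} For the uniform distribution, \eqref{eq:heavy} yields a literal that occurs in the terms of at least $3\delta|\Omega|$ tuples. Branch on its value and repeat in both restricted systems until no tuple is left. The value $0$ reduces the number of tuples by a factor of $1-3\delta$ or better, and the value $1$ does not increase it. Each path of the search tree thus has length at most $n$ and uses the value $0$ only $\O(1+\log|\Omega|)$ times. This gives the quasi-polynomial bound.

\emph{Bounded dimension.} Put $q=q(d,\delta)$. We define two kinds of \emph{moves}.
\begin{enumerate}[(A)]
\item Choose a literal and set it to $0$. This move \emph{removes} the tuples that have the literal in one of their terms.
\item Choose a sequence of $q$ terms and set to $1$ all literals that occur in at least $2\delta q$ of them. This move \emph{removes} the tuples that have one of these literals on one of their elements.
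\end{enumerate}
There are at most $2n+m^q$ moves. Fix an assignment $x$ and call a move \emph{valid} if it agrees with $x$. A valid move destroys the tuples that it removes. We show that a constant number of valid moves remove all tuples.

First, for every distribution $\mu$ on $\Omega$, some valid move removes tuples of total probability at least $\delta$. Take $\ell$, $T$ and $h$ as above. The dual VC-dimension is at most $d$, so there is a $\delta$-sample $T_1,\dots,T_q$ for the distribution of $T$. Let $Y$ be the set of literals that occur in at least $2\delta q$ of these terms. Then
\[
\{\lambda:h(\lambda)\ge3\delta\}\subseteq Y\subseteq\{\lambda:h(\lambda)\ge\delta\}.
\]
If all literals in $Y$ have the value $1$ at $x$, then the move (B) for the sample is valid, and it suffices by~\eqref{eq:heavy}. Otherwise some $\lambda\in Y$ has the value $0$. Then the move (A) for $\lambda$ is valid, and it suffices because $h(\lambda)\ge\delta$.

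By the minimax theorem, there is now a distribution on the valid moves under which every single tuple is removed with probability at least $\delta$.

Next, consider the set system whose points are the valid moves and which has, for each tuple, the set of valid moves that remove it. Any $p$ moves mention at most $p$ literals in (A) and at most $qp$ terms in (B). Which of these moves remove a given tuple is determined by the following data:
\begin{itemize}
\item for each of the at most $ks$ terms of the tuple, the mentioned literals that it contains;
\item for each of the at most $2ks$ literals on elements of the tuple, the mentioned terms that contain it.
\end{itemize}
Since $\Sigma$ has dimension at most $d$, there are at most $(qp+1)^{3ksd}$ possibilities. This is less than $2^p$ for large $p$. Hence the set system has VC-dimension at most some $d'$ that depends only on $k$, $s$ and $d$.

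A $(\delta/2)$-sample for the distribution on the valid moves consists of $r=q(d',\delta/2)$ moves. It contains, for every tuple, a move that removes it. Together these moves form a partial assignment that agrees with $x$ and destroys all tuples.

The constant $r$ does not depend on $x$. The algorithm therefore enumerates all sequences of $r$ moves and keeps those that are consistent and destroy all tuples. This takes polynomial time.
\end{proof}

For monotone systems the bound on the dimension often comes for free.

\begin{lemma}\label{lem:dim}
A monotone system without $k$ independent crossings has dimension less than $3k$.
\end{lemma}
\begin{proof}
Suppose that literals $a_i,b_i,c_i$ for $i=1,\dots,k$ are shattered. They lie in a common term, so they have the same sign. Terms with the traces $\{a_i,b_i\}$ and $\{b_i,c_i\}$ have this sign as well. Their scopes therefore contain none of the other chosen elements, and we obtain $k$ independent crossings.

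Suppose that terms $T_i,T_i'$ for $i=1,\dots,k$ are shattered in the dual. They share a literal, so they have the same sign. For each $i$ choose three literals that lie, among these terms, exactly in $T_i$, exactly in $T_i$ and $T_i'$, and exactly in $T_i'$. Again we obtain $k$ independent crossings.
\end{proof}

Let $f$ be an objective on $\Sigma$. A \emph{piece} consists of a partial assignment $\pi$, a subsystem of $\Sigma|\pi$ with the same elements, and an objective on this subsystem. We view it as a function with the value $-\infty$ on assignments that do not extend $\pi$. A \emph{decomposition} of $f$ is a list of pieces whose pointwise maximum is $f$. A piece can be decomposed further.

\begin{lemma}\label{lem:pieces}
Fix $k$. An objective on $\Sigma$ has a decomposition in which every piece is
\begin{enumerate}[(a)]
\item affine, if $\Sigma$ has no $k$ independent pairs,
\item attractive, if $\Sigma$ has no $k$ independent repulsive pairs,
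\item without forks, if $\Sigma$ has no $k$ independent forks,
\item attractive or without forks, if $\Sigma$ has no $k$ forks and $k$ repulsive pairs that are all independent.
\end{enumerate}
It can be computed in time $L^{\O(\log L)}$, and in polynomial time if $\Sigma$ is monotone or has bounded dimension.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:cover} gives everything except the polynomial bound for monotone systems. So let $\Sigma$ be monotone. In (a) and (c) its dimension is bounded by Lemma~\ref{lem:dim}. In (b) the same holds for the subsystem of malus terms, and we apply the theorem to this subsystem.

In (d) the bonus terms may have unbounded dimension. The malus terms have no $2k$ independent crossings, since each such crossing is a fork and contains a repulsive pair. Apply Lemma~\ref{lem:dim} and Theorem~\ref{thm:cover} to the malus terms. After passing to the resulting restrictions, we may assume that their scopes are laminar.

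Enumerate all families $\mathcal T$ of at most $k$ bonus terms that can be active together. Let $\pi_{\mathcal T}$ set all their literals to $1$. An element is \emph{private} to a term of $\mathcal T$ if it lies in the scope of this term and of no other term of $\mathcal T$. Call $\mathcal T$ \emph{wide} if it has $k$ terms, each with at least three private elements. For a wide family we form the piece on $\Sigma|\pi_{\mathcal T}$. For any other family we do the same, but also delete all bonus terms that still have at least three literals. Each of these pieces is at most $f$.

We claim that some piece equals $f$ at any given $x$. This is clear if a wide family is active at $x$. Otherwise choose a family $\mathcal T$ of at most $k-1$ active bonus terms whose scopes have the largest possible union $U$. Suppose that an active bonus term $T$ has three elements outside $U$. Then $|\mathcal T|=k-1$, since otherwise we could add $T$. The family $\mathcal T\cup\{T\}$ is not wide, so one of its terms has at most two private elements, and this term is not $T$. Exchanging it for $T$ enlarges the union, a contradiction. Thus all deleted terms are inactive at $x$, which proves the claim.

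The piece of a wide family has no $4k$ independent repulsive pairs. Indeed, their terms would be malus terms with pairwise incomparable scopes, and by laminarity these scopes would be disjoint. Fix three private elements for each term of $\mathcal T$. They give $k$ independent forks (F1). At least $k$ of the disjoint scopes avoid these $3k$ elements. The elements of the corresponding pairs are unassigned, so they lie in no scope of $\mathcal T$. This contradicts the assumption of (d). We can therefore decompose the piece by (b).

In each of the other pieces, the terms with at least three literals have laminar scopes. Four shattered literals, or three terms shattered in the dual, would give two such terms of the same sign whose scopes intersect and are incomparable. So the dimension is at most $3$, and Theorem~\ref{thm:cover} applies in polynomial time.
\end{proof}

\begin{proof}[Proof of the easy cases of Theorem~\ref{thm:sel}]
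There are only finitely many pairs and forks. By the pigeonhole principle, a hereditary class that is not rich, not repulsive, not branching or not mixed satisfies the assumption of (a), (b), (c) or (d) in Lemma~\ref{lem:pieces}, respectively, with the same $k$ for all its members.

We decompose each $f_i$ and try all ways of choosing one piece per party. Since $t$ is fixed, this respects the claimed time bounds. Choices with contradictory partial assignments are discarded. Parties whose class is not rich contribute affine pieces. This settles $\rho=0$. If no class is repulsive, we make all pieces attractive and apply Lemma~\ref{lem:cut}. This settles $\rho\ge3$.

Now let $\rho=2$, and let $\C_1,\C_2$ be the rich classes. They do not clash. We claim that the decompositions can be chosen such that
\begin{align}
\begin{minipage}{0.8\textwidth}
any piece of $f_1$ and any piece of $f_2$ are both attractive or both without forks.
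\end{minipage}\label{eq:both}
\end{align}
This follows from (b) if neither class is repulsive, and from (c) if neither is branching. In the remaining case one class, say $\C_1$, is repulsive and branching but not mixed, while $\C_2$ is neither repulsive nor branching. We apply (d) to $f_1$, and we apply (b) followed by (c) to $f_2$.

Two attractive pieces are handled by Lemma~\ref{lem:cut}. For two pieces without forks, join their programs from Lemma~\ref{lem:factor} and substitute the fixed values. Each $x_v$ occurs in at most two rows, so Theorem~\ref{thm:sz} applies.
\end{proof}

\subsection{One Rich Class}
The assumption $\rho\ne1$ cannot be dropped. This follows from a standard padding argument.

\begin{theorem}\label{thm:one}
Under the ETH, there is a rich hereditary class $\C$ of monotone systems such that $\SEL(\C)$ is neither $\NP$-hard nor solvable in quasi-polynomial time.
\end{theorem}
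\begin{proof}
Consider systems of positive malus terms with at most two literals, and view their scopes of size two as the edges of a graph. Let $\C$ consist of those in which every subgraph with $n$ vertices has tree-width at most $2^{\sqrt{\log_2n}}$. Dynamic programming solves $\SEL(\C)$ in time $2^{L^{o(1)}}$ (cf.\ \cite{Cygan}). So it is not $\NP$-hard under the ETH.

Given a cubic graph with $p$ vertices, subdivide each edge $2\lceil 2^{(\log_2p)^2}\rceil$ times. This increases the maximum cut by the number of new vertices. Every subgraph has tree-width at most $p$, and every subgraph with a cycle has at least $2^{(\log_2p)^2}$ vertices. Hence the cut function of the new graph is an objective on a member of $\C$ of quasi-polynomial size. A quasi-polynomial algorithm for $\SEL(\C)$ would give one for Max-Cut on cubic graphs, contrary to the ETH.
\end{proof}

\section{Application to Winner Determination}\label{sec:wdp}
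So far all parties evaluate the same selection. In an auction the elements are goods, and each party evaluates only its own share. The problem $\WDP(\C_1,\dots,\C_t)$ has the same input as $\SEL(\C_1,\dots,\C_t)$. It asks for a partition of $N$ into possibly empty sets $X_1,\dots,X_t$ that maximizes $\sum_if_i(X_i)$. Thus $\C_i$ is the bidding language of bidder $i$. Unsold goods can be modeled by a bidder without terms.

\begin{theorem}[Dichotomy for winner determination]\label{thm:wdp}
Let $\C_1,\dots,\C_t$ be hereditary classes, of which exactly $\rho\ne1$ are rich. The problem $\WDP(\C_1,\dots,\C_t)$ is hard if
\begin{itemize}
\item $\rho=2$ and the two rich classes clash, or
\item $\rho\ge3$ and some class is branching.
\end{itemize}
Otherwise it is easy.
\end{theorem}
\begin{proof}
\emph{Easy cases.} As before, we try all ways of choosing one piece per bidder, with affine pieces for the classes that are not rich. Their partial assignments restrict the admissible owners of each good. We discard a choice if some good has no admissible owner.

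Suppose that no chosen piece has a fork. Apply Lemma~\ref{lem:factor} to each of them, with separate variables $x_{i,v}=[v\in X_i]$. Add the rows $\sum_ix_{i,v}=1$ and substitute the fixed values. This is a degree program. By Lemma~\ref{lem:pieces}(c) it settles all cases in which no class is branching.

By \eqref{eq:both}, it remains to treat two attractive pieces for bidders 1 and 2 together with affine pieces for all others. Put $x_v=[v\in X_1]$ and $y_v=[v\notin X_2]$, so that $x_v\le y_v$. Complementing all variables preserves attractiveness, so the second piece is attractive in $y$. The other bidders contribute $c_v(y_v-x_v)$, where $c_v$ is the best coefficient of an admissible one. If none of them is admissible, we require $y_v\le x_v$ instead. Bidders 1 and 2 are excluded from $v$ by $x_v=0$ and $y_v=1$, respectively. Now Lemma~\ref{lem:cut} applies.

\emph{Hard cases.} We adapt the instances from Lemma~\ref{lem:hard}. Each good will lie in at most one gadget per bidder, and all gadgets take values in $[-9,0]$. We can therefore exclude a bidder from a good by an additional weight of $-19$, since moving the good to an admissible bidder then improves the allocation.

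If two rich classes clash, admit only these two bidders. Bidder 2 evaluates the complement of $X_1$. This bidder has only gadgets of pairs, which are invariant under complementing both variables. So the optimum is the same as in Lemma~\ref{lem:hard}.

Now let $\C_1$ be branching, and let $\C_2$ and $\C_3$ be rich. If one of the latter is repulsive, it clashes with $\C_1$. Otherwise both have an abundant attractive pair. Use the construction of Lemma~\ref{lem:hard} for a repulsive $Q$, and replace each copy of $Q$, say on $u,u'$, as follows. Add a good $z$. Give bidder 2 an attractive pair gadget on $u,z$, and give bidder 3 one on $z,u'$. Admit the owners $1,2$ for $u$, the owners $2,3$ for $z$, and the owners $1,3$ for $u'$. For goods in no copy of $Q$, admit the owners $1,2$. With the best owner of $z$, the two new gadgets contribute $0$ if exactly one of $u,u'$ lies in $X_1$, and $-1$ otherwise. This is the gadget of $Q$.
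\end{proof}

If the number of bidders is not fixed, the criterion is simpler and no case is excluded.

\begin{theorem}[Arbitrarily many bidders]
Let $\C$ be a hereditary class, not necessarily tame. Consider winner determination where the number of bidders is part of the input and all their systems belong to $\C$. The problem is polynomially solvable if $\C$ contains no fork, and it is hard otherwise.
\end{theorem}
\begin{proof}
Without forks, the degree program from the previous proof applies directly. Otherwise $\C$ contains a fork and hence a pair. Use the construction above with two bidders if this pair is repulsive, and with three bidders if it is attractive. Then split each bidder into one bidder per gadget, admitted only for the goods of that gadget, and one bidder without terms for the remaining admissible goods. All systems now belong to $\C$, and the optimum is unchanged.
\end{proof}

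\section{Conclusion}
We classified selection and winner determination for a fixed number of parties with separate hereditary restrictions, provided that the number of rich classes is not one. For reward and penalty sets, the minimum cut and the laminar circulation of~\cite{HKK} come close to a complete list of methods. After the circulation is generalized to matching, every case that is not hard reduces to polynomially many calls of these two. For conjunctions of arbitrary literals the same criteria hold, with general factors in place of matchings.

Two questions remain open. For classes that are not tame we have only proved a quasi-polynomial bound, and we do not know whether it can be made polynomial. Moreover, our algorithms use the assignment of terms to parties. It would be interesting to know whether they have counterparts that receive only the sum of the objectives.

\begin{thebibliography}{99}
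\bibitem{AKann} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237, 2000.
\bibitem{AK} N.~Alon and D.~J. Kleitman. Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem. \emph{Advances in Mathematics}, 96, 1992.
\bibitem{BY} E.~Balas and C.~S. Yu. On graphs with polynomially solvable maximum-weight clique problem. \emph{Networks}, 19, 1989.
\bibitem{BLT} N.~Bousquet, A.~Lagoutte, and S.~Thomass\'e. Clique versus independent set. \emph{European Journal of Combinatorics}, 40, 2014.
\bibitem{CDD} F.~Capelli, A.~Del Pia, and S.~Di Gregorio. A knowledge compilation take on binary polynomial optimization. arXiv:2311.00149.
\bibitem{CRZ} C.~Carbonnel, M.~Romero, and S.~\v{Z}ivn\'y. Point-width and Max-CSPs. arXiv:1904.07388.
\bibitem{CSS} V.~Conitzer, T.~Sandholm, and P.~Santi. Combinatorial auctions with $k$-wise dependent valuations. In \emph{AAAI}, 2005.
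\bibitem{CZ} M.~C. Cooper and S.~\v{Z}ivn\'y. Tractable triangles and cross-free convexity in discrete optimisation. \emph{Journal of Artificial Intelligence Research}, 44, 2012.
\bibitem{Cor} G.~Cornu\'ejols. General factors of graphs. \emph{Journal of Combinatorial Theory, Series B}, 45, 1988.
\bibitem{Cygan} M.~Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{DK} A.~Del Pia and A.~Khajavirad. Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045.
\bibitem{DP} S.~Dudycz and K.~Paluch. Optimal general matchings. In \emph{WG}, 2018.
\bibitem{Feder} T.~Feder. Fanout limitations on constraint systems. \emph{Theoretical Computer Science}, 255, 2001.
\bibitem{GLMN} E.~Galby, P.~T. Lima, A.~Munaro, and A.~Nikabadi. Maximum list $r$-colorable induced subgraphs in $kP_3$-free graphs. arXiv:2505.00412.
\bibitem{GL} P.~Gartland and D.~Lokshtanov. Independent set on $P_k$-free graphs in quasi-polynomial time. In \emph{FOCS}, 2020.
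\bibitem{HKK} T.~Heller, K.-H. K\"ufer, and S.~O. Krumke. The Reward-Penalty-Selection Problem. arXiv:2106.14601.
\bibitem{HIMZ} H.~Hirai, Y.~Iwamasa, K.~Murota, and S.~\v{Z}ivn\'y. A tractable class of binary VCSPs via M-convex intersection. arXiv:1801.02199.
\bibitem{LM} V.~V. Lozin and R.~Mosca. Maximum regular induced subgraphs in $2P_3$-free graphs. \emph{Theoretical Computer Science}, 460, 2012.
\bibitem{MY} S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63, 2016.
\bibitem{Picard} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science}, 22, 1976.
\bibitem{Rhys} J.~M.~W. Rhys. A selection problem of shared fixed costs and network flows. \emph{Management Science}, 17, 1970.
\bibitem{RPH} M.~H. Rothkopf, A.~Peke\v{c}, and R.~M. Harstad. Computationally manageable combinational auctions. \emph{Management Science}, 44, 1998.
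\bibitem{Sauer} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13, 1972.
\bibitem{Schrijver} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SZ} S.~Shao and S.~\v{Z}ivn\'y. A strongly polynomial-time algorithm for weighted general factors with three feasible degrees. In \emph{ISAAC}, 2023.
\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16, 1971.
\bibitem{Yolov} N.~Yolov. Blocker size via matching minors. arXiv:1606.06263.
\end{thebibliography}
\end{document}
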